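# Stopping time-based policy iteration for Markov decision processes with discount factor tending to 1 from above

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the finite Markov decision process with a discount factor $\beta$ slightly larger than 1. The stopping time-based policy improvement step is still defined there, and we ask at which policies it stops. Let the process be communicating and let $1<\beta<\beta_0$, where $\beta_0$ depends only on the transition probabilities. Then the solutions of the optimality equation that survive small changes of the rewards (for generic rewards, all solutions) correspond one to one to the nonempty free sets of a convex geometry. In particular their number is odd. The free sets of every finite convex geometry arise in this way. Policy iteration may cycle for every stopping time, but a modification finds a solution in the communicating case when $\beta$ is close to 1. In that case, for $\beta\downarrow1$, a solution can be found in polynomial time and counting the solutions is #P-hard. For general processes the existence of a solution is NP-complete.

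## 1. Introduction and notations

Van der Wal [14] used the stopping times of Wessels [15] to construct policy iteration algorithms (PIAs) for the sensitive criteria of Miller and Veinott [8] in a Markov decision process (MDP). His improvement step maximizes $r_{\beta,\tau,g}+P_{\beta,\tau,g}v_{\beta,f}$ over $g$ for $\beta\uparrow1$. Since $\tau$ is finite, the series for the stopped reward and the stopped transition matrix converge on both sides of $\beta=1$. So does the Laurent series for $v_{\beta,f}$. Hence the step also makes sense for a small negative interest rate. Does it then still have fixed points, how are they related, and does the algorithm find one?

Veinott [13] admits negative interest rates for transient processes, where the solution remains unique. Deterministic processes with $\beta>1$ are studied in [5] through finite horizon problems. The closest work we know concerns Hamilton–Jacobi equations with a negative or sign-changing discount (Davini and Wang [4]; see also [3], [9]). It gives examples of nonuniqueness, conditions for uniqueness, and limits of selected solutions. The dynamics there are deterministic, and in a deterministic MDP the maximum of two solutions is again a solution. With random transitions this fails, and we know of no earlier description of the solution set.

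Two of our tools have models in the literature. The contact of a solution with a fixed upper bound is used in [4, section 2]. Our critical components are analogues of those for $\beta=1$ in Schweitzer and Federgruen [11] and Akian and Gaubert [1].

The state space is $S=\{1,\dots,N\}$, and each state has finitely many actions. Action $a$ in state $i$ has reward $r(i,a)$ and transition probabilities $p^a_{ij}$. A policy $f$ selects an action in each state and has reward vector $r_f$ and matrix $P_f$. Put

$$L_av(i)=r(i,a)+\beta\sum_jp^a_{ij}v(j),\qquad L_fv=r_f+\beta P_fv,\qquad Lv=\max_fL_fv .$$

A *solution* is a vector $v$ with $Lv=v$. A *class* of $f$ is a recurrent class of $P_f$. We say that $f$ *leads to* $X\subset S$ if under $f$ the set $X$ is reached from every state with probability 1. The MDP is *communicating* if for each state some policy leads to it.

Let $\lambda_0$ be the largest number below 1 that is the spectral radius of a principal submatrix of some $P_f$, or 0 if there is none. Put $\beta_0=1/\lambda_0\in(1,\infty]$. Unless stated otherwise we assume

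$$1<\beta<\beta_0. \tag{1.1}$$

We use the following standard result on transient dynamic programming.

**Lemma 1.1** ([13]). Let the rows of the vectors $b_g$ and the nonnegative matrices $Q_g$ be chosen independently from finite sets, and let every $Q_g$ have spectral radius below 1. Then $u=\max_g(b_g+Q_gu)$ has the unique solution $u=\max_g(I-Q_g)^{-1}b_g$.

Part iii) of the next lemma is a matrix form of the anti-maximum principle (cf. [2], [7]).

**Lemma 1.2.**

i) If $f$ leads to $X$, $d\ge0$ on $X$ and $d\ge\beta P_fd$ outside $X$, then $d\ge0$. The same holds with a class of $f$ in place of $S$.

ii) $I-\beta P_f$ is nonsingular. We write $v_f=(I-\beta P_f)^{-1}r_f$.

iii) Let $D$ be a class of $f$. If $v\ge L_fv$ on $D$, then either $v=v_f$ on $D$ or $v<v_f$ everywhere on $D$. If $v\le L_fv$ on $D$, then $v\ge v_f$ on $D$.

**Proof.** The restriction $Q$ of $P_f$ to the complement of $X$ has spectral radius at most $\lambda_0$. So $(I-\beta Q)^{-1}\ge0$, which gives i).

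Now let $d\ge\beta P_fd$ on a class $D$ with stationary distribution $\pi$. Then $\pi d\ge\beta\pi d$, so $\pi d\le0$. If $d(x)\ge0$ for some $x\in D$, then $d\ge0$ on $D$ by i), hence $d=0$ on $D$. So on $D$ either $d=0$ or $d<0$.

Applied to $\pm d$, this shows that the block of $I-\beta P_f$ belonging to $D$ is nonsingular. The block of the transient states is nonsingular as in i). This proves ii). For iii) take $d=\pm(v-v_f)$. □

The vector $v_f$ is the rational continuation of $v_{\beta,f}$. It is in general not a convergent sum of rewards.

In section 2 we examine the improvement step. Section 3 prepares the description of the solutions, which is given in section 4 and shown to be exhaustive in section 5. Section 6 contains the modified PIA, and section 7 treats the complexity for $\beta\downarrow1$.

## 2. The policy improvement step for $\beta>1$

As in [14], $\tau$ is the time of the first transition in a set $T\subset S^2$, and $\tau$ is finite under every policy. Write $P_f=\tilde P_f+\bar P_f$, where $\tilde P_f$ contains the transitions in $T$. Let $\beta_\tau>1$ be the reciprocal of the largest spectral radius of the matrices $\bar P_f$. For $\beta<\beta_\tau$ and any $v$, lemma 1.1 shows that

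$$u=\max_g\,\bigl(r_g+\beta\tilde P_gv+\beta\bar P_gu\bigr) \tag{2.1}$$

has the unique solution $u=\max_g(r_{\beta,\tau,g}+P_{\beta,\tau,g}v)$. Here $r_{\beta,\tau,g}=(I-\beta\bar P_g)^{-1}r_g$ and $P_{\beta,\tau,g}=(I-\beta\bar P_g)^{-1}\beta\tilde P_g$.

The improvement step takes $v=v_f$ and selects a maximizer $g$ in (2.1), with $g(i)=f(i)$ whenever possible. We call $f$ *terminal* if $Lv_f=v_f$.

The step returns $f$ exactly when $f$ is terminal, whatever $\tau$ is. Indeed, $g=f$ implies $u=v_f$, and then (2.1) reads $Lv_f=v_f$. Conversely, if $Lv_f=v_f$, then $u=v_f$ solves (2.1) and $f$ is a maximizer. By lemma 1.2 ii), every solution is $v_f$ for a terminal $f$.

**Example 2.1.** There are two states. Staying yields 1 in state 1 and 0 in state 2, and moving to the other state yields $-1$. Let $1<\beta<2$. Every finite $\tau$ stops on both loops.

For $f=$ (stay, stay) we get $v_f=(1/(1-\beta),0)$, $u=(-1,0)$ and $g=$ (move, stay). Next, $v_g=(-1,0)$ gives $u=(1-\beta,0)$, and the step returns $f$. So the PIA cycles for every $\tau$, although (stay, move) is terminal.

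## 3. The critical components

In this section the MDP is communicating. Define

$$K=\{v\mid Lv\le v\},\qquad U(x)=\max\{v(x)\mid v\in K\}.$$

The polyhedron $K$ contains all sufficiently negative constant vectors. Every state lies in a class of some policy. So by lemma 1.2 iii) the maximum exists, and

$$U\le v_f\quad\text{on every class of } f. \tag{3.1}$$

A class $D$ of $f$ is *critical* if $U=v_f$ on $D$. By repeatedly merging critical classes that intersect we obtain disjoint sets, the *critical components*. Let $E$ be the set of these components. Further define

$$M=\{v\mid \min(U,Lv)\le v\le U\}.$$

This set is closed, contains $K$ and $U$, and is closed under componentwise minima.

Let $\emptyset\ne X\subset S$. The vectors $v\in M$ with $v=U$ on $X$ are bounded below. To see this, let $f$ lead to $X$ and put $Y=\{i\mid v(i)=U(i)\}$. Then $v\ge L_fv$ outside $Y$, and lemma 1.2 i) gives a lower bound that depends only on $f$ and $Y$. Hence we may define

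$$w_X:=\text{the least } v\in M \text{ with } v=U \text{ on } X .$$

Clearly $w_X$ increases with $X$. We write $w_x$ for $w_{\{x\}}$.

Action $a$ is *active* for $v$ in state $i$ if $L_av(i)\ge v(i)$. The graph $\Gamma(v)$ has an arc from $i$ to $j$ if $p^a_{ij}>0$ for some active $a$. A *final set* of $v$ is a strongly connected component of $\Gamma(v)$ that no arc leaves.

**Lemma 3.1.** Let $v\in M$.

i) If $v=U$ in one state of $C\in E$, then $v=U$ on $C$, and $C$ is strongly connected in $\Gamma(v)$.

ii) If $f$ uses only active actions on its class $D$, then $v=v_f=U$ on $D$. In particular $D$ is critical.

iii) A final set is either a single state without active actions or a critical component. In the second case $v=U$ on it, and all its active actions satisfy $L_av(i)=v(i)$.

**Proof.** i) Let $D$ be a critical class of $f$, and suppose that $Y=\{i\in D\mid v(i)=U(i)\}$ is nonempty. On $D\setminus Y$ we have $v\ge L_fv$ and $U=L_fU$. By lemma 1.2 i), $v\ge U$ on $D$. So $v=U$ on $D$, and $f$ is active there. Now pass along intersecting critical classes.

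ii) By lemma 1.2 iii) and (3.1), $v\ge v_f\ge U\ge v$ on $D$.

iii) Let $W$ be final and let $a$ be active in $i\in W$. In the other states of $W$ choose active actions that lead to $i$. Together with $a$ they give a class containing $i$ and all its successors under $a$. By ii) this class is critical, $v=U$ on it, and $L_av(i)=v(i)$. So every arc of $W$ lies in a critical class, and $W$ is contained in one $C\in E$. By i), $W=C$. □

**Lemma 3.2.** Let $v\in M$ and $v=U$ on $X\neq\emptyset$. Then $v=w_X$ if and only if every final set of $v$ meets $X$.

**Proof.** Suppose every final set meets $X$. Then some $f$ leads to $X$ and is active outside $X$. Let $Y\supset X$ be the set where $w_X=U$. The vector $d=w_X-v$ is nonnegative on $Y$ and satisfies $d\ge\beta P_fd$ outside $Y$. So $w_X\ge v$, and equality follows from the minimality of $w_X$.

Conversely, let a final set $W$ be disjoint from $X$. Obtain $v'$ from $v$ by subtracting a small $\delta>0$ on $W$. For $i\in W$ and active $a$, lemma 3.1 iii) gives $L_av'(i)=v(i)-\beta\delta\le v'(i)$. For inactive $a$ we have $L_av'(i)\le v'(i)$ if $\delta$ is small. Outside $W$ we have $v'=v$ and $Lv'\le Lv$. So $v'\in M$, and $v\ne w_X$. □

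**Lemma 3.3.** For every state $x$ we have $w_x\in K$, and $w_x=U$ on some critical component. If $x$ lies in a critical component, then $w_x$ is a solution. In particular $E\ne\emptyset$ and a solution exists.

**Proof.** Take $v\in K$ with $v(x)=U(x)$. Then $w_x\le v$, so $Lw_x\le Lv\le U$. As $w_x\in M$, this gives $w_x\in K$.

Suppose no class uses only actions that are active for $w_x$. Let $Y$ be the set of states without active actions. Then every policy that is active outside $Y$ leads to $Y$. By lemma 1.1 there is a vector $d\ge1$ with $d=1$ on $Y$ and

$$d(i)=1+\max_{a\text{ active}}\beta\sum_jp^a_{ij}d(j),\qquad i\notin Y.$$

Then $w_x+\delta d\in K$ for small $\delta>0$, against the definition of $U(x)$. So such a class exists, and lemma 3.1 i) and ii) give the second assertion.

By lemma 3.2 every state other than $x$ has an active action. If $x$ lies in a critical component, then so does $x$, by lemma 3.1 i). Hence $Lw_x=w_x$. □

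## 4. The set of solutions

A *convex geometry* is a finite nonempty set with a closure operator $\operatorname{cl}$ such that $\operatorname{cl}\emptyset=\emptyset$ and the following anti-exchange property holds. If $I$ is closed and $C,C'$ are distinct points outside $I$, then $C'\in\operatorname{cl}(I\cup\{C\})$ and $C\in\operatorname{cl}(I\cup\{C'\})$ do not both hold.

A set is *free* if all its subsets are closed. Equivalently, $I$ is closed and $C\notin\operatorname{cl}(I\setminus\{C\})$ for all $C\in I$. We need two properties of convex geometries from Edelman and Jamison [6, section 2].

- **(P1)** Among the sets with a given closure there is a least one.
- **(P2)** To any closed set other than the whole set one can add a point so that the result is closed.

For nonempty $I\subset E$ let $w_I$ denote $w_X$, with $X$ the union of the members of $I$. Define

$$\operatorname{cl}I=\{C\in E\mid w_I=U\text{ on }C\},\qquad\operatorname{cl}\emptyset=\emptyset. \tag{4.1}$$

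Since $w_I$ increases with $I$ and $w_{\operatorname{cl}I}=w_I$, this is a closure operator.

A solution $v$ is *robust* if each neighbourhood of $v$ contains a solution for all rewards sufficiently close to the given ones.

**Theorem 4.1.** Let the MDP be communicating and let $1<\beta<\beta_0$.

i) $(E,\operatorname{cl})$ is a convex geometry.

ii) Every solution is of the form $w_I$. The map $I\mapsto w_I$ is a bijection from the nonempty free sets onto the robust solutions. For free $I$, the final sets of $w_I$ are the members of $I$.

iii) If $n_k$ robust solutions have exactly $k$ final sets, then $n_1-n_2+n_3-\dots=1$. So the number of robust solutions is odd.

iv) Fix $\beta$ and the transition probabilities. For all rewards outside finitely many hyperplanes, every solution is robust and belongs to exactly one terminal policy. The classes of this policy are the members of the corresponding free set.

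We first identify the robust solutions. A solution $v$ has an active action in each state, so its final sets are critical components. Let $I(v)$ be the set of them. Let $J(v)\supset I(v)$ be the set of all components on which $v=U$. By lemma 3.2,

$$v=w_{I(v)}=w_{J(v)},\qquad J(v)=\operatorname{cl}I(v). \tag{4.2}$$

**Lemma 4.2.** A solution $v$ is robust if and only if $I(v)=J(v)$.

**Proof.** Let $Y$ be the union of the final sets of $v$.

Assume $I(v)=J(v)$. Delete the actions that are not active for $v$, and replace $r$ by $r'$. Each final set is now a communicating MDP satisfying (1.1), so it has a solution by lemma 3.3. By lemma 3.1, every class of a remaining policy lies in a member of $J(v)$. So all remaining policies lead to $Y$, and lemma 1.1 extends the solutions on the final sets to a solution $v'$ of the reduced MDP.

For some remaining $f$ we have $v'-v=(I-\beta P_f)^{-1}(r'_f-r_f)$. Hence $v'\to v$ as $r'\to r$. For $r'$ near $r$ the deleted actions stay inactive, so $v'$ is a solution of the full perturbed MDP.

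Now assume $C\in J(v)\setminus I(v)$. Obtain $r'$ by adding $\delta>0$ to the reward of each action outside $Y$ that enters $Y$ with positive probability. If $v$ is robust, then for small $\delta$ the perturbed MDP has a solution $v'$ whose active actions are all active for $v$. Since $r'\ge r$, we have $v'\in K$.

Each final set of $v$ contains a class that is active for $v'$, and the rewards are unchanged there. So $v'=U=v$ on $Y$ by lemma 3.1. Let $g$ be active for $v$ and lead to $Y$. Outside $Y$,

$$v'-v\ge(r'_g-r_g)+\beta P_g(v'-v).$$

From each state outside $Y$ the policy $g$ reaches an action with increased reward. Hence $v'>v$ outside $Y$. This contradicts $v'\le U=v$ on $C$. □

**Proof of theorem 4.1.** i) Suppose $I,C,C'$ violate the anti-exchange property. Then $w_{I\cup\{C\}}=w_{I\cup\{C'\}}=:w$. By lemma 3.2, a final set of $w$ that meets no member of $I$ must meet both $C$ and $C'$. Lemma 3.1 iii) excludes this. So every final set meets a member of $I$. Hence $I\neq\emptyset$ and $w=w_I$, which gives $C\in\operatorname{cl}I=I$, a contradiction.

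ii) The first assertion is (4.2). Let $v$ be a robust solution and $I=I(v)$. By lemma 4.2 and (4.2), $I$ is closed. If $C\in I$ belonged to $\operatorname{cl}(I\setminus\{C\})$, we would have $v=w_{I\setminus\{C\}}$. This contradicts lemma 3.2, because $C$ is final. So $I$ is free.

Conversely, let $I$ be nonempty and free, and put $v=w_I$. By lemmas 3.2 and 3.1, every final set of $v$ is a member of $I$. If some $C\in I$ were not final, lemma 3.2 would give $v=w_{I\setminus\{C\}}$, so $C\in\operatorname{cl}(I\setminus\{C\})$. Hence the final sets are exactly the members of $I$. In particular every state has an active action, and $Lv=v$ on the members of $I$.

Let $x$ be any other state. We claim that $v(x)<U(x)$. Otherwise $w_x\le v$. By lemma 3.3, $w_x=U$ on some component $C$, and then $C\in\operatorname{cl}I=I$. On $C$ we have $w_x=v$, so every action there that is active for $w_x$ is active for $v$. Therefore no arc of $\Gamma(w_x)$ leaves $C$. As $x\notin C$, this contradicts lemma 3.2.

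The claim and $v\in M$ give $Lv(x)\le v(x)$. So $v$ is a solution with $I(v)=I=J(v)$, and it is robust by lemma 4.2. The map is injective because $I(w_I)=I$.

iii) By (P1), the subsets of $E$ with closure $J$ form an interval in the lattice of subsets. This interval consists of $J$ alone exactly when $J$ is free. The sum of $(-1)^{|I|}$ over any larger interval vanishes. Hence

$$\sum_{I\text{ free}}(-1)^{|I|}=\sum_{I\subset E}(-1)^{|I|}=0,$$

and the empty set contributes 1.

iv) If a solution has two active actions in a state $i$, then $L_av_f(i)=v_f(i)$ for some $f$ and some $a\ne f(i)$. This is a linear equation in the rewards, in which $r(i,a)$ has coefficient 1. Outside these hyperplanes each solution $v$ has exactly one active policy, and its classes are the final sets. Every member of $J(v)$ contains such a class, so $J(v)=I(v)$. □

**Remark 4.3.** If in addition every policy has only one class, then $|E|=1$ and the solution is unique. If every $P_f$ is irreducible, the solution is $\min_fv_f$ by (3.1). Write $v_f=\sum_{n\ge-1}(1-\beta)^nc_{n,f}$. In the irreducible case, for $\beta\downarrow1$, a terminal policy therefore maximizes the gain $c_{-1,f}$ and, subject to this, *minimizes* the bias $c_{0,f}$.

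**Remark 4.4.** The bound $\beta_0$ cannot be raised in general. Let state 1 have a single action, with reward 0, that moves to state 1 or 2 with probability $\frac12$ each. In state 2 one may stay with reward 1 or move to state 1 with reward 0. Here $\beta_0=2$.

A solution must satisfy $v(2)<0$, $(2-\beta)v(1)=\beta v(2)$ and $v(2)\ge\beta v(1)$. This is impossible for every $\beta\ge2$.

## 5. Every convex geometry occurs

We now show that theorem 4.1 gives all the restrictions on the family of sets that indexes the robust solutions.

**Theorem 5.1.** For every convex geometry on a set $S$ there is a communicating MDP with state space $S$ such that for all $1<\beta<\beta_0$ the following holds. All solutions are robust, their final sets are single states, and $v\mapsto I(v)$ is a bijection from the solutions onto the nonempty free sets.

For instance, take a finite set in the plane with no three points on a line, and let the closure of a subset consist of the points in its convex hull. Then the solutions correspond to the points, the pairs and the empty convex polygons.

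The proof rests on a lemma that we use again in section 7. A *rest* action has reward 0 and leaves the state unchanged.

**Lemma 5.2.** Consider a communicating MDP with a rest action in each state. Let $\Delta$ be a nonempty family of nonempty subsets of $S$ such that

a) each $I\in\Delta$ is the zero set of a vector $h\le0$ with $r(i,a)+\sum_jp^a_{ij}h(j)<h(i)$ for all states $i$ and all actions $a$ other than rest;

b) for each nonempty $J\notin\Delta$, some action with positive reward has all its successors in $J$.

Then all solutions are robust, the final sets of a solution are the single states in which it vanishes, and taking the zero set is a bijection from the solutions onto $\Delta$.

**Proof.** The rest actions and (3.1) give $U\le0$. Any class other than a resting state uses no rest action. By a), its stationary distribution satisfies $\pi r_f<0$. So $\pi v_f=\pi r_f/(1-\beta)>0$, and the class is not critical. Hence the critical components are the single states with $U(i)=0$.

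By (4.2), a solution $v$ equals $w_J$, where $J\neq\emptyset$ is its zero set. If $J\notin\Delta$, the action in b) makes a component of $v$ positive, which is impossible.

Conversely, let $I\in\Delta$ and take $h$ from a). Since $h\le0$ and $\beta>1$, we have $h\in K$. So $U=0$ on $I$ and $w_I\le h$, and the zero set of $w_I$ is $I$. From $Lw_I\le Lh\le U$ we get $w_I\in K$. In the states of $I$ only the rest action is active, by a). By lemma 3.2 these states are all the final sets. So $w_I$ is a solution, and it is robust by lemma 4.2. □

**Proof of theorem 5.1.** In state $j$ we allow the following actions:

- rest;
- a jump to any other state, with reward $-(2N)^N$;
- for each $J$ with $j\in(\operatorname{cl}J)\setminus J$, a move to a uniformly distributed point of $J$, with reward 1.

Let $\Delta$ consist of the nonempty free sets. A set that is not free has a nonempty subset that is not closed, so b) holds.

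For a) we use exponential weights along linear orders, as is done in the representation of convex geometries by Richter and Rogers [10]. Let $I\in\Delta$ and $i\in I$. List first the points of $I\setminus\{i\}$, then $i$, and then the other points, in such a way that every initial segment is closed. This is possible by freeness and (P2). Let $k_i(j)$ be the position of $j$ in the list, and put

$$h_i(j)=(2N)^{|I|}-(2N)^{k_i(j)} .$$

If $j\in(\operatorname{cl}J)\setminus J$, then some point of $J$ comes after $j$, because the points before $j$ form a closed set. So the average of $(2N)^{k_i}$ over $J$ is at least $2(2N)^{k_i(j)}$, which exceeds $(2N)^{k_i(j)}+1$. Thus $h_i$ satisfies the inequality in a) for these moves. It clearly does so for the jumps.

The inequalities carry over to $h=\min_{i\in I}h_i$, which is zero on $I$ and negative elsewhere. Now apply lemma 5.2. □

## 6. The modified policy iteration algorithm

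Example 2.1 cycles because an improvement raises the values of transient states but lowers those of a newly formed class. We separate these two movements by holding the value of one state fixed.

Fix a state $x$, the *anchor*. For $f$ leading to $x$ and real $t$, let $v(f,t)$ be the vector with $v(x)=t$ and $v=L_fv$ outside $x$. Each of its components is a strictly increasing affine function of $t$.

A *pass* starts with a policy $f$ leading to $x$ and with $t=v_f(x)$, and it marks the class of $f$ that contains $x$. It then repeats the following two steps.

*Value determination step.* Compute $v=v(f,t)$.

*Policy improvement step.* Solve (2.1) in the states $i\ne x$, with $u(x)=t$. Choose maximizers $g(i)$, with $g(i)=f(i)$ whenever possible, and let $g(x)$ maximize $L_av(x)$.

a) If $g$ does not lead to $x$, take a class $D$ of $g$ with $x\notin D$, and lower $t$.

b) If $g$ leads to $x$ and differs from $f$ outside $x$, replace $f$ by $g$.

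c) If $g=f$ outside $x$ and $Lv(x)>t$, take the class $D$ of $g$ that contains $x$, and lower $t$.

d) Otherwise end the pass.

To *lower* $t$ is to mark the class $D$ of $g$, to keep $f$, and to replace $t$ by

$$t'=\max\{s\mid v(f,s)\le v_g\text{ on }D\}. \tag{6.1}$$

**Theorem 6.1.** Let the MDP be communicating and let $1<\beta<\min(\beta_0,\beta_\tau)$. Then every pass ends after finitely many steps with $v=w_x$, and the last marked class is critical. A second pass, with its anchor in that class, ends with a solution.

We need the following lemma.

**Lemma 6.2.** In case b), $v(g,t)\ge v$ and $v(g,t)\ne v$. In cases a) and c), $U(x)\le t'<t$.

**Proof.** Put $\psi=u-v$. Then $\psi(x)=0$, and outside $x$

$$\psi\ge\beta\bar P_f\psi,\qquad L_gu-u=\beta\tilde P_g\psi . \tag{6.2}$$

So $\psi\ge0$. The action $f(i)$ has the value $v(i)+\beta\bar P_f\psi(i)$ in (2.1). Hence for $i\ne x$

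$$\psi(i)=0\ \Longrightarrow\ g(i)=f(i)\text{ and }\bar P_f\psi(i)=0. \tag{6.3}$$

In case b), lemma 1.2 i) and (6.2) give $v(g,t)\ge u\ge v$, and $u\neq v$ by (6.3).

In cases a) and c), lemma 1.2 i) gives $v(f,U(x))\le w_x$, since $w_x\in K$. Also $w_x\le v_g$ on $D$ by (3.1). So $t'\ge U(x)$. It remains to show that $v\le v_g$ on $D$ is impossible.

In case c) we have $L_gv\ge v$ on $D$, strictly in $x$. So $v\ge v_g$ and $v\neq v_g$ on $D$, by lemma 1.2 iii).

In case a), suppose $v\le v_g$ on $D$. There we have

$$v_g-u=\beta\tilde P_g(v_g-v)+\beta\bar P_g(v_g-u),$$

so $u\le v_g$ on $D$. But (6.2) and lemma 1.2 iii) give $u\ge v_g$ on $D$. Hence $u=v_g$ and $\tilde P_g\psi=0$ on $D$.

So $\psi$ vanishes at the end point of every stopping transition of $g$ in $D$. There is such a transition because $\tau$ is finite. By (6.3), the zeros of $\psi$ in $D$ then form a nonempty set that is closed under $P_g$. Thus $\psi=0$ and $g=f$ on $D$. This is impossible, since $f$ leads to $x\notin D$. □

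**Proof of theorem 6.1.** The number (6.1) is determined by $f$, $g$ and $D$. So by lemma 6.2, $t$ is lowered only finitely often. While $t$ is constant, $v$ increases and no policy returns. Hence the pass ends, and $t\ge U(x)$ throughout.

In case d) we have $u=v$, so $Lv=v$ outside $x$, and $Lv(x)\le t$. Thus $v\in K$ and $t=U(x)$. Since $f$ leads to $x$ and is active outside $x$, lemma 3.2 gives $v=w_x$.

Let the last marked class be the class $D$ of the policy $g'$. Directly after it was marked, the current vector was equal to $v_{g'}$ in some state of $D$, and since then the vector has not decreased. As the final $v$ lies in $K$, lemma 1.2 iii) gives $v=v_{g'}$ on $D$. Since $v\le U\le v_{g'}$ on $D$, the class is critical. The last assertion follows from lemma 3.3. □

Only finitely many rational functions of $\beta$ can occur in the algorithm. So for $\beta\downarrow1$ each test can be decided by the first nonzero Laurent coefficient, now in powers of $\beta-1$.

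## 7. Complexity for $\beta\downarrow1$

Let the data be rational. Consider the principal minors of $I-\beta P_f$ and the functions $\det(I-\beta P_f)\,(L_av_f(i)-v_f(i))$. After clearing denominators, these are polynomials in $\beta-1$ with integer coefficients. Expanding the determinants gives a common bound $H$ on the sum of the absolute values of the coefficients, with $\log H$ polynomial in the input length.

A nonzero polynomial of this kind has no root with $0<\beta-1<1/H$. A finite $\beta_0$ is a root of a principal minor, by the Perron–Frobenius theorem. So $\beta_0\ge1+1/H$, and the set of terminal policies is constant on $(1,1+1/H)$. We call its members *terminal from above*.

**Theorem 7.1.**

i) For a communicating MDP, a policy that is terminal from above can be found in polynomial time.

ii) For communicating MDPs, it is #P-hard to count the solutions for $\beta>1$ sufficiently close to 1.

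iii) For general MDPs, it is NP-complete to decide whether some policy is terminal from above.

**Proof.** i) Take $\beta=1+1/(2H)$. One linear program gives $U(x)$. By lemma 3.3, $w_x$ is the least $v\in K$ with $v(x)=U(x)$, so a second linear program gives $w_x$. By the same lemma one of these $N$ vectors is a solution. Any policy that is active for it is terminal.

ii) Given a graph, take as states its vertices and one extra state 0. In every state allow rest, and jumps to all other states with reward $-7$. In state 0 allow, for each edge, an action with reward 1 that moves to either end of the edge with probability $\frac12$.

Let $\Delta$ consist of the nonempty sets of states that contain no edge. Condition b) of lemma 5.2 is clear. For a), put $h=0$ on $I$, $h=-6$ in the vertices outside $I$, and $h(0)=-1$ if $0\notin I$.

So there are $2s-1$ solutions, where $s$ is the number of independent sets of the graph. Computing $s$ is the counting problem for monotone 2-satisfiability, which is #P-complete [12].

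iii) A policy can be checked at $\beta=1+1/(2H)$, so the problem is in NP. Given an instance of 3-satisfiability, take a state for each literal and for each clause, all with a rest action. A literal may also jump to its negation, with reward $-1$. A clause may also move to a uniformly chosen one of its three literals, with reward $\frac13$.

Let $\beta>1$. The rest actions force $v\le0$. Two opposite literals cannot both have a negative value, for then both would jump and have the value $1/(\beta-1)>0$. So the solutions on such a pair are exactly $(0,0)$, $(0,-1)$ and $(-1,0)$.

The equation for a clause is $y=\max(\beta y,\,(1+\beta\sigma)/3)$, where $\sigma$ is the sum of the values of its literals. It is solvable exactly when $1+\beta\sigma\le0$, that is, when one of these literals has the value $-1$. Reading $-1$ as "true", we see that a solution exists if and only if the instance is satisfiable. □
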